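\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs,tabularx}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{leftmargin=*,topsep=2pt,itemsep=2pt}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Err}{\mathcal E}
\newcommand{\Uni}{\mathcal U}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}

\title{Latency, Ordering, and Availability in Online Decisions:\\ A Sharp CAP Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

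\begin{abstract}
A replicated decision service must answer each request before it learns of the $\lambda$ preceding requests sent to other replicas. Suppose that its operations are randomized, that it has $q$ possible answers, and that exchanging two random requests changes the outcome by at most $\varepsilon$ in total variation. Let $\Err$ be the least achievable long-run fraction of answers that disagree with a serial execution, for the worst such service, when a fraction $\alpha$ of requests may wait. For all $\lambda,\varepsilon,q$ and all $\alpha$ below an absolute constant, we prove
\[
\Err\,(\Err+\alpha)\ \asymp\ \min\{1,\ \lambda\varepsilon\log q\}.
\]
The constants do not depend on the number of states, request types, or replicas. A simple speculative protocol attains the bound. No protocol does better, even with two replicas, unlimited shared randomness, and a serial execution chosen in hindsight. The obstruction is a Bell inequality, and it raises the loss from $\lambda\varepsilon$ for deterministic operations to $\sqrt{\lambda\varepsilon\log q}$ when no request waits. We also show that, for fixed $q$ and without waiting, the error probability can be made small at every time if and only if $\lambda^2\varepsilon$ is small.
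\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Two classical facts describe the extremes of replication. Operations that commute need no coordination \citep{Shapiro}. Operations that do not commute can force a choice between waiting and answering inconsistently, as in the CAP theorem \citep{GilbertLynch}. A service that samples decisions from a model and updates that model after each request typically lies between the two. Its operations nearly commute, although each one may change the state substantially.

Yi \citep{Yi} asked how much loss is unavoidable when latency and noncommutativity act together, and proposed to treat CAP-type limits as one extreme of a common law. The terms in that paper are divergences between projections onto abstract feasible sets. Their dependence on the delay and on the operations is left to calibration.

\paragraph{Scope.}
We allow any randomized state machine with finitely many requests and answers. Requests are independent and identically distributed, except in Section~\ref{sec:reflexive}, where they may react to earlier answers. We assume no smoothness, contraction, or mixing.

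\paragraph{Goal.}
We determine the unavoidable loss, over all protocols, as a function of latency, order sensitivity, answer size, and availability.

\paragraph{Contributions.}
\begin{itemize}
\item A \emph{sharp law} in all four parameters, with no logarithmic gap (Theorem~\ref{thm:main}).
\item An \emph{optimal protocol} that needs neither $\varepsilon$ nor the request distribution.
\item A \emph{Bell inequality that tolerates wrong answers}, which gives the lower bound (Proposition~\ref{prop:bell}).
\item \emph{Two different thresholds}: $\lambda\varepsilon$ for long-run accuracy and $\lambda^2\varepsilon$ for accuracy at every time (Theorem~\ref{thm:uniform}).
\end{itemize}

\section{Setup: Services, Loss, and the Serial Ideal}

Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $f\asymp g$ means $cg\le f\le Cg$.

\begin{definition}[Service and serial benchmark]
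A \emph{service} has a finite set of requests, a set $\mathcal Y$ of at most $q$ answers, a standard Borel state space, and an initial state $s_1$. For each request $a$, a Markov kernel $K_a(s)$ gives the joint law of the answer and the next state. Given a \emph{workload} distribution $\mu$, the \emph{serial execution} draws independent requests $a_t\sim\mu$ and then $(y_t,s_{t+1})\sim K_{a_t}(s_t)$.
\end{definition}

Write $m(s,a)$ for the law of the answer to $a$ in state $s$. By convention $s_t=s_1$ for $t\le1$.

\paragraph{Loss as inconsistency.}
An implementation returns $\hat y_t\in\mathcal Y\cup\{\bot\}$ at time $t$. The symbol $\bot$ means that the request waits and is answered correctly later. A \emph{log} is any sequence $(y_t)$ on the same probability space such that $(a_t,y_t)_{t\ge1}$ has the serial law. The \emph{error rate} and the \emph{waiting rate} are
\[
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\Pp\big(\hat y_t\notin\{y_t,\bot\}\big)
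\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\Pp(\hat y_t=\bot).
\]
The implementation may choose its log in hindsight. Thus the error rate is the fraction of answers that must be corrected to obtain a serial execution.

\section{Latency and Order as Constraints}

A fixed \emph{routing} assigns each time $t$ to a replica.

\begin{definition}[Latency-feasible protocol]
In a protocol with integer latency $\lambda\ge1$, the output $\hat y_t$ is a measurable function of three things: a shared random seed independent of the requests; all requests $a_u$ with $u<t-\lambda$; and the requests $a_u$ with $u\le t$ that were routed to the same replica as $t$.
\end{definition}

The seed includes all private coins. The definition therefore permits arbitrary messages that obey the latency.

\begin{definition}[Order sensitivity]
Starting from $s$, serve two requests $a,b$ and record the triple (answer to $a$, answer to $b$, final state). Let $\kappa(s,a,b)$ be the total variation distance between the laws of this triple under the two orders of service. The \emph{order sensitivity} is
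\[
\sup_s\ \E_{a,b\sim\mu}\,\kappa(s,a,b).
\]
\end{definition}

For a deterministic service, this is the probability that two random requests conflict in the worst state.

\begin{definition}[Unavoidable loss]
For a service, workload, and routing, take the infimum of the error rate over all logs and all protocols with latency $\lambda$ and waiting rate at most $\alpha$. Let $\Err(\lambda,\varepsilon,q,\alpha)$ be the supremum of this quantity over all instances with at most $q$ answers and order sensitivity at most $\varepsilon$.
\end{definition}

\section{Bregman Geometry Preliminaries}

Write $D_\Phi(m\Vert\hat m)=\Phi(m)-\Phi(\hat m)-\langle\nabla\Phi(\hat m),m-\hat m\rangle$. We use the Tsallis potential
\[
\Phi(m)=\sum_{y\in\mathcal Y}m(y)^{1+r},\qquad r=\frac1{\log(eq)}.
\]
On the probability simplex its values lie in $[0,1]$ and its partial derivatives lie in $[0,2]$.

\begin{lemma}[Cost of a stale state]\label{lem:stale}
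Consider a serial execution with order sensitivity at most $\varepsilon$, and let $b\sim\mu$ be independent of it. For $0\le d\le\lambda$ and any interval $I$ of $T$ positive integers,
\[
\frac1T\sum_{t\in I}\E\,D_\Phi\big(m(s_t,b)\,\Vert\,m(s_{t-d},b)\big)\ \le\ \lambda\Big(2\varepsilon+\frac1T\Big).
\]
\end{lemma}

\begin{proof}
Put $m_v=m(s_v,b)$ and $\psi_v=\E\,\Phi(m_v)$. Condition on $b$, on $a_v$, and on the execution up to $s_v$. The mean of $m_{v+1}$ is the law of the answer to $b$ when $a_v$ is served first. The vector $m_v$ is its law when $b$ is served first. Their total variation distance is at most $\kappa(s_v,a_v,b)$. Hence, for $u\le v$,
\begin{equation}\label{eq:drift}
\big|\E\langle\nabla\Phi(m_u),m_{v+1}-m_v\rangle\big|\le2\varepsilon .
\end{equation}
It follows that $\E\,D_\Phi(m_t\Vert m_{t-d})\le\psi_t-\psi_{t-d}+2d\varepsilon$. The differences $\psi_t-\psi_{t-d}$ sum over $I$ to at most $d$.
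\end{proof}

\begin{lemma}[Answer or wait]\label{lem:wait}
For distributions $\hat m,m$ on $\mathcal Y$ and $\alpha\in[0,1]$, let
\[
w(y)=\Big(\hat m(y)-\frac\alpha e\,\hat m(y)^{1-r}\Big)_+ .
\]
Then $\sum_yw(y)\ge1-\alpha$, and with $B=D_\Phi(m\Vert\hat m)/r$,
\[
\sum_y\big(w(y)-m(y)\big)_+\ \le\ \min\Big\{\sqrt{2eB},\ \frac{eB}{2\alpha}\Big\}.
\]
The second term is omitted when $\alpha=0$.
\end{lemma}

\begin{proof}
Concavity gives $\sum_y\hat m(y)^{1-r}\le q^r\le e$, which proves the first claim. The second derivative of $z^{1+r}$ is decreasing and is at least $rz^{r-1}$. Taylor's theorem therefore gives
\[
\sum_{y:\,\hat m(y)>m(y)}\frac{(\hat m(y)-m(y))^2}{\hat m(y)^{1-r}}\le2B .
\]
Since $w\le\hat m$, Cauchy--Schwarz yields the bound $\sqrt{2eB}$. For the other bound, apply $(z-z')_+\le z^2/(4z')$ with $z=\hat m(y)-m(y)>0$ and $z'=(\alpha/e)\hat m(y)^{1-r}$.
\end{proof}

\section{Main Result: A Sharp Product Law}

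\begin{theorem}[Quantitative CAP law]\label{thm:main}
There is an absolute constant $\alpha_0>0$ such that the following holds. Let $\lambda\ge1$, $0<\varepsilon\le1$, $q\ge2$, and $0\le\alpha\le\alpha_0$. Put $\chi=\min\{1,\lambda\varepsilon\log q\}$. Then
\begin{equation}\label{eq:main}
\Err(\lambda,\varepsilon,q,\alpha)\ \asymp\ \frac{\chi}{\alpha+\sqrt\chi}.
\end{equation}
The lower bound holds with two replicas that receive requests alternately.

Moreover, for every $\alpha\in[0,1]$ there is a protocol that waits with probability at most $\alpha$ at each step and whose expected fraction of errors up to any time $T$ is at most
\begin{equation}\label{eq:upper}
\min\Big\{\sqrt{2eB_T},\ \frac{eB_T}{2\alpha}\Big\},\qquad
B_T=\lambda\log(eq)\Big(2\varepsilon+\frac1T\Big).
\end{equation}
\end{theorem}

\begin{proof}[Proof of the upper bound]
We build the protocol and the log together, using a fresh part of the seed for each draw. At time $t$:
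\begin{enumerate}
\item Form $w$ from $\hat m=m(s_{t-\lambda},a_t)$ as in Lemma~\ref{lem:wait}. Output $y$ with probability $w(y)$, and output $\bot$ with the remaining probability.
\item Let $m=m(s_t,a_t)$. Couple the law of $\hat y_t$ with $m$ by placing mass $\min\{w(y),m(y)\}$ on each pair $(y,y)$ and pairing the remaining mass independently. Draw $y_t$ from this coupling given $\hat y_t$.
\item Draw $s_{t+1}$ from $K_{a_t}(s_t)$ conditioned on the answer $y_t$.
\end{enumerate}
Given the past and $a_t$, the pair $(y_t,s_{t+1})$ has law $K_{a_t}(s_t)$, so $(y_t)$ is a log. The state $s_{t-\lambda}$ depends only on the seed and on requests before $t-\lambda$, so step 1 obeys the latency. Steps 2 and 3 are carried out when the missing requests arrive, and a waiting request then receives $y_t$.

The conditional error probability is at most $\sum_y(w(y)-m(y))_+$. Since $a_t$ is independent of $(s_{t-\lambda},s_t)$, Lemmas~\ref{lem:stale} and~\ref{lem:wait} and Jensen's inequality give \eqref{eq:upper}. Letting $T\to\infty$ and using $\Err\le1$ gives the upper bound in \eqref{eq:main}.
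\end{proof}

The lower bound is proved in Sections~\ref{sec:example} and~\ref{sec:proofs}.

\begin{remark}[Interpretation]
Equation~\eqref{eq:main} is equivalent to $\Err(\Err+\alpha)\asymp\chi$. Waiting on much less than a $\sqrt\chi$ fraction of requests does not change the order of the loss. Beyond that point, the loss is inversely proportional to the waiting rate.
\end{remark}

\begin{remark}[What must be measured]
The upper bound uses order sensitivity only in \eqref{eq:drift}. It therefore holds with $\kappa(s,a,b)$ replaced by the change that serving $a$ causes in the law of the answer to $b$. The lower bound holds under the stronger definition, which also compares final states.
\end{remark}

\section{When Does the Loss Vanish?}

Theorem~\ref{thm:main} concerns time averages. To study each decision separately, define $\Uni(\lambda,\varepsilon,q)$ like $\Err$, but forbid waiting and replace the error rate by $\sup_t\Pp(\hat y_t\ne y_t)$.

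\begin{theorem}[Accuracy at every time]\label{thm:uniform}
For $\lambda\ge1$, $0<\varepsilon\le1$, and $q\ge2$,
\[
c\min\{1,\lambda^2\varepsilon\}\ \le\ \Uni(\lambda,\varepsilon,q)\ \le\ C(\lambda^2\varepsilon\log q)^{1/3}.
\]
Hence, for fixed $q$, we have $\Uni\to0$ if and only if $\lambda^2\varepsilon\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. By comparison, Theorem~\ref{thm:main} shows that for fixed $q$ we have $\Err\to0$ if and only if $\lambda\varepsilon\to0$. Thus when $\varepsilon^{-1/2}\ll\lambda\ll\varepsilon^{-1}$, every service can be accurate in the long run, but some services must suffer a burst of errors.

\section{Extension Beyond Independent Requests}\label{sec:reflexive}

Call a request sequence \emph{$\rho$-reflexive} if the conditional law of $a_t$, given all earlier requests, answers, and states, is at most $\rho\mu$. Clients do not see unused parts of the seed. Order sensitivity is still measured under $\mu$.

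\begin{proposition}[Reflexive workloads]
For every $\rho$-reflexive sequence, the protocol above maintains a serial log and satisfies \eqref{eq:upper} with $B_T=\rho\lambda\log(eq)(2\rho\varepsilon+1/T)$. The resulting long-run bound, in which $\rho^2\varepsilon$ replaces $\varepsilon$, is optimal up to constants for $\alpha\le\alpha_0$.
\end{proposition}

\begin{proof}
Each log step still has conditional law $K_{a_t}(s_t)$. The right side of \eqref{eq:drift} becomes $2\rho\varepsilon$. Replacing the independent request $b$ by $a_t$ in the nonnegative divergence costs another factor $\rho$.

For optimality, take the hard instance of Theorem~\ref{thm:main} with sensitivity $\min\{1,\rho^2\varepsilon\}$. Add a request that returns a fixed answer and leaves the state unchanged. Give it $\mu$-mass $1-1/\rho$, and let the clients never send it.
\end{proof}

\section{Relation to Classical Limits}

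\paragraph{Deterministic operations.}
In a deterministic service, one step changes the answer to a random request with probability at most $\varepsilon$. Answering from the stale state therefore has error at most $\lambda\varepsilon$. Theorem~\ref{thm:main} shows that this linear rule fails for randomized operations, even with binary answers. Fixing the coins in advance does not restore it, because kernels can nearly commute while the maps obtained by fixing their coins do not.

\paragraph{Additive decompositions.}
The decomposition in \citep{Yi} has a latency term, an order term, and an interaction. In the present model the loss tends to zero with $\varepsilon$ at each fixed latency, and it is zero without latency. All of the unavoidable loss is therefore interaction.

\section{Related Work}

\paragraph{Consistency, latency, and commutativity.}
Lower bounds on the latency of exactly consistent objects appear in \citep{AttiyaWelch,GilbertLynch}. Kosa \citep{Kosa} relates such bounds to noncommuting operations, and conflict-free data types \citep{Shapiro} treat the commuting case. Quantitative studies address bounded staleness, continuous consistency, and probabilistic or algebraic forms of CAP \citep{YuVahdat,Bailis,Rahman,LeeCAP}; see also \citep{Kleppmann}. We know of no earlier matching bounds, over all protocols, in terms of a degree of noncommutativity. The question comes from \citep{Yi}. We use none of that paper's results.

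\paragraph{Conditioning and speculation.}
Lemma~\ref{lem:stale} adapts the potential argument of correlation rounding \citep{BRS,RaghavendraTan} to approximate martingales. The scale $\sqrt{\log q/N}$ is familiar from the variation of $N$-step martingales \citep{Neyman} and from the de Finetti theorem of Brand\~ao and Harrow for non-signaling distributions \citep{BrandaoHarrow}. The latter is the closest mathematical antecedent of our upper bounds, and it assumes exact symmetry. The coupling of a draft answer with a target answer is that of speculative sampling \citep{Leviathan}. Anari, Gao, and Rubinstein \citep{AGR} combine speculation with a conditioning argument for parallel sampling. The protocol in the appendix draws on predictive resampling \citep{FHW} and intertwining \citep{DiaconisFill}.

\paragraph{Local consistency and Bell inequalities.}
The obstruction used in our lower bound goes back to Bell \citep{Bell}. Rounding locally defined Gaussian vectors is a standard source of Sherali--Adams solutions \citep{CMM}. Jain, Koehler, and Risteski \citep{JKR} used spin glasses to show that correlation rounding is tight. Our setting requires a family that runs indefinitely while nearly commuting, and a bound on the number of wrong answers. Statistics with bounded sensitivity to one row or column also arise in node-private and robust estimation of random graphs \citep{BCSZ,Acharya}. The coset construction in the appendix is that of Ozarow and Wyner \citep{OzarowWyner}.

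\paragraph{Positioning.}
Table~\ref{tab:position} compares these lines of work.

\begin{table}[ht]
\centering\small
\caption{Comparison with the closest earlier work.}\label{tab:position}
\begin{tabularx}{\linewidth}{lXX}
\toprule
\textbf{Line of work}&\textbf{Setting}&\textbf{Conclusion}\\
\midrule
Exact consistency \citep{GilbertLynch,Kosa,Shapiro}&Operations commute or do not&Whether waiting is needed\\
Quantitative CAP \citep{Bailis,Rahman,LeeCAP}&Reads and writes&Staleness against latency\\
De Finetti bounds \citep{BrandaoHarrow}&Exact symmetry on $N$ parties&Distance of a marginal from local models\\
This paper&Randomized services with sensitivity $\varepsilon$&Matching bounds in $\lambda,\varepsilon,q,\alpha$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Worked Example: A Nearly Commuting Gaussian Service}\label{sec:example}

The hard service samples, on demand, from a matrix that is a valid covariance on every small set of requests but need not be one globally.

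Fix an integer $N\ge2$, an odd integer $k$, and a large absolute integer $A$ to be chosen in Proposition~\ref{prop:bell}. Put
\[
M=AN,\qquad \theta=\frac1{18\sqrt{N\log A}} .
\]
Call $S\in\mathbb R^{M\times M}$ \emph{admissible} if every $4N\times4N$ submatrix has operator norm at most $1/(2\theta)$.

\paragraph{Local laws.}
The requests are the $M$ row indices and the $M$ column indices of an admissible $S$. Let $F$ be a set of at most $4N$ requests. Consider the matrix indexed by $F$ with unit diagonal, entry $\theta S_{ij}$ between row $i$ and column $j$, and zeros elsewhere. It is positive definite. Let $G_F$ be the law of $k$ independent centered Gaussian vectors with this covariance. We write a sample as $(\xi_a)_{a\in F}$ with $\xi_a\in\mathbb R^k$. If $F'\subset F$, then $G_{F'}$ is a marginal of $G_F$.

\paragraph{One shard.}
The state is a counter $\tau\in\{0,\dots,4N-1\}$, initially $0$, and a table $(\xi_a)_{a\in F}$ with $|F|\le\tau$. A request $a$ is \emph{active} with probability
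\[
p_\tau=\min\{1,\ \tau/N,\ (4N-1-\tau)/N\}.
\]
If $a$ is active and not in $F$, draw $\xi_a$ from $G_{F\cup\{a\}}$ conditioned on the table, and store it. An active request returns $\sgn(\xi_a)\in\{\pm1\}^k$. An inactive request returns the all-ones vector. The counter then advances modulo $4N$, and the table is erased when the counter returns to $0$.

By induction, given the requests and which of them were active, the table has law $G_F$.

\paragraph{Several shards.}
The full service consists of $R$ copies of this shard with independent coins. A request names a shard and a row or column, and changes only that shard. The workload is uniform.

\begin{lemma}[Order sensitivity of the example]\label{lem:commute}
This service has $2^k$ answers and order sensitivity at most $1/(RN)$.
\end{lemma}

\begin{proof}
Requests to different shards commute. Consider two requests to a shard with counter $\tau$. If $\tau=4N-1$, both are inactive in either order. Otherwise no erasure occurs between them. Given which of the two are active, both orders then produce the same law, because the $G_F$ are consistent. The activity probabilities are $(p_\tau,p_{\tau+1})$ in one order and $(p_{\tau+1},p_\tau)$ in the other. These product laws are at distance $|p_\tau-p_{\tau+1}|\le1/N$. Two random requests share a shard with probability $1/R$.
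\end{proof}

\section{Proof Details}\label{sec:proofs}

Let $\Gamma$ denote standard Gaussian measure in the relevant dimension, and write $\KL(Z\Vert\Gamma)$ for the relative entropy of the law of $Z$. We use three standard facts.
\begin{enumerate}[label=(G\arabic*)]
\item An $n\times n$ standard Gaussian matrix satisfies $\E e^{t\|Z\|}\le e^{2t\sqrt n+t^2/2}$ and $\Pp(\|Z\|>2\sqrt n+t)\le e^{-t^2/2}$ for $t\ge0$ \citep{DavidsonSzarek,BLM}.
\item For Lipschitz $f$, the Maurey--Pisier inequality gives $\E_\Gamma e^{f-\E_\Gamma f}\le\E_\Gamma e^{\pi^2|\nabla f|^2/8}$ \citep{Pisier}.
\item We have $\E f(Z)\le\KL(Z\Vert\Gamma)+\log\E_\Gamma e^f$. Also, relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals \citep{BLM}.
\end{enumerate}

\subsection{A Sum That No Single Answer Can Move Far}

The natural Bell statistic is the normalized sum $W(Z)=n^{-1/2}\sum_{u,v}Z_{uv}$ of an $n\times n$ matrix. One wrong answer will change a whole \emph{line} of this matrix, meaning a row or a column. We therefore need a version of $W$ that is insensitive to any single line.

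\begin{lemma}[Trimmed sum]\label{lem:trim}
For $n,L\ge1$ there is a function $\Theta:\mathbb R^{n\times n}\to\mathbb R$ with these properties.
\begin{enumerate}[label=(\alph*)]
\item Changing one line changes $\Theta$ by at most $2L$.
\item If $\KL(Z\Vert\Gamma)\le H$ and $0<H\le3n$, then
\[
\big|\E\Theta(Z)-\E_\Gamma\Theta-\E W(Z)\big|\le49\sqrt{nH/L}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let two opposing players delete lines at price $L$ each. For sets $U,V$ of lines, let $Z^{U\cup V}$ be $Z$ with those lines set to zero, and define
\[
P_Z(U,V)=W(Z^{U\cup V})-L|U|+L|V|,\qquad
\Theta(Z)=\max_U\min_VP_Z(U,V).
\]

(a) If $Z$ and $Z'$ differ only in the line $\ell$, then for all $U,V$,
\[
P_Z(U\cup\{\ell\},V)=P_{Z'}(U\cup\{\ell\},V)\ge P_{Z'}(U,V\cup\{\ell\})-2L .
\]
Thus $\Theta(Z)\ge\Theta(Z')-2L$. Exchanging $Z$ and $Z'$ proves the claim.

(b) Every deletion satisfies $|W(Z^{U\cup V})|\le\sqrt n\|Z\|$. Comparing with the empty set shows that a best reply $V$ has $L|V|\le2\sqrt n\|Z\|$. The same comparison shows that an optimal $U$ has $L|U|\le2\sqrt n\|Z\|$.

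The function $f=\Theta-W$ is Lipschitz and piecewise affine. Off finitely many hyperplanes, an optimal pair $(U,V)$ stays optimal in a neighborhood. There $\nabla f$ equals $-n^{-1/2}$ on the deleted entries and zero elsewhere. Hence, almost everywhere,
\[
|\nabla f|^2\le|U|+|V|\le4\sqrt n\,\|Z\|/L .
\]
Take $z=\pm\sqrt{HL/n}$. By (G2) and (G1),
\[
\log\E_\Gamma e^{z(f-\E_\Gamma f)}\le\log\E_\Gamma e^{5H\|Z\|/\sqrt n}\le10H+\frac{25H^2}{2n}\le48H .
\]
Now (G3) gives $|\E f(Z)-\E_\Gamma f|\le49H/|z|$. Finally, $\E_\Gamma W=0$.
\end{proof}

\subsection{The Bell Inequality}

Consider the following game for an admissible $S$. One player receives a uniform tuple $\bi$ of $n$ distinct rows. The other independently receives a uniform tuple $\bj$ of $n$ distinct columns. Given these tuples, the \emph{target answers} $x_1,\dots,x_n,x'_1,\dots,x'_n\in\{\pm1\}^k$ are the signs of a sample from $G_{\bi\cup\bj}$. Answers $(\hat x,\hat x')$ are \emph{local} if their law given $(\bi,\bj)$ is a mixture of deterministic strategies $(f(\bi),g(\bj))$, with weights that do not depend on $(\bi,\bj)$.

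\begin{proposition}[Local answers need many corrections]\label{prop:bell}
There are absolute constants $A$ and $c_0\in(0,1)$ such that, whenever $nk\le N$, some admissible $S$ has the following property. Under every coupling of target answers and local answers to the same tuples, the expected number of the $2n$ answers that differ is at least
\[
c_0\,n\sqrt{nk/N}.
\]
\end{proposition}

\begin{proof}
For $A\ge4$, the number of $4N\times4N$ submatrices is at most $A^{8N}$. By (G1) with $t=5\sqrt{N\log A}$, a Gaussian matrix is admissible with probability at least $1/2$. Let $S$ have the Gaussian law conditioned on admissibility. Its density with respect to $\Gamma$ is at most $2$.

Put $\gamma=\theta\sqrt k$, so that $n\gamma^2\le1$. Since $k$ is odd, the signs in
\[
Z_{uv}=S_{i_uj_v}\sgn\langle x_u,x'_v\rangle,\qquad
\hat Z_{uv}=S_{i_uj_v}\sgn\langle\hat x_u,\hat x'_v\rangle
\]
are never zero. For fixed $S$, Lemma~\ref{lem:trim}(a) bounds the expected number of differences from below by
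\begin{equation}\label{eq:gap}
\frac1{2L}\Big(\E[\Theta(Z)\mid S]-\max_{f,g}\E[\Theta(\hat Z)\mid S]\Big).
\end{equation}
The maximum is over finitely many deterministic strategies. From now on, let $\hat Z$ use the first maximizing pair $(f_S,g_S)$. It suffices to bound the mean of \eqref{eq:gap} over $S$.

\emph{Step 1: local answers carry little information about the submatrix.}
Let $d=\lfloor M/n\rfloor\ge M/(2n)$. Independently of $S$, draw $d$ disjoint row tuples and $d$ disjoint column tuples uniformly. A uniformly chosen pair of them has the law of $(\bi,\bj)$. Condition on the $2d$ tuples, and let $\mathcal T$ list the answers of $f_S$ and $g_S$ to all of them. This list has at most $2^{2dnk}$ values, so
\[
\E\,\KL\big(\mathrm{Law}(S\mid\mathcal T)\,\Vert\,\Gamma\big)\le(1+2dnk)\log2\le3dnk .
\]
The $d^2$ submatrices are independent under $\Gamma$. Given $\mathcal T$, the matrix $\hat Z$ for each of them is obtained by fixed sign changes, which preserve $\Gamma$. By (G3) and convexity of relative entropy,
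\[
\KL(\hat Z\Vert\Gamma)\le\frac{3nk}d\le\hat H:=\frac{6n^2k}M\le3n .
\]
Under $\Gamma$ the variable $W$ is $N(0,n)$, so (G3) gives $\E W(\hat Z)\le(2n\hat H)^{1/2}$. Lemma~\ref{lem:trim}(b) now yields
\begin{equation}\label{eq:local}
\E\Theta(\hat Z)-\E_\Gamma\Theta\le51\sqrt{n\hat H}\le Cn^{3/2}\gamma\sqrt{\frac{\log A}A}.
\end{equation}

\emph{Step 2: the target has relative entropy $O(n^2\gamma^2)$.}
Let $Q$ be the submatrix of $S$ indexed by $(\bi,\bj)$. The argument of Step 1 without $\mathcal T$ gives $\KL(Q\Vert\Gamma)\le d^{-2}\le4n^2/M^2$. Since $\|\theta Q\|\le1/2$,
\[
\KL(G_{\bi\cup\bj}\Vert\Gamma)=-\frac k2\log\det(I-\theta^2Q^{\mathsf T}Q)\le\gamma^2\|Q\|_F^2,
\]
and $\E\|Q\|_F^2\le2n^2$. If $Q$ and the vectors $\xi_a$ were independent standard Gaussians, then $Z$ would have law $\Gamma$. The chain rule and data processing therefore give, for large $A$,
\[
\KL(Z\Vert\Gamma)\le4n^2/M^2+2n^2\gamma^2\le3n^2\gamma^2\le3n .
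\]

\emph{Step 3: the target has a positive mean.}
Let $\phi(z)$ be the mean of the majority of $k$ independent signs of mean $z$. This function is odd and increasing, and
\[
\phi'(z)=k\binom{k-1}{(k-1)/2}\Big(\frac{1-z^2}4\Big)^{(k-1)/2}\ge c\sqrt k
\qquad\text{for }|z|\le k^{-1/2}.
\]
Given $Q$, the $k$ coordinatewise products of $x_u$ and $x'_v$ are independent with mean $\frac2\pi\arcsin(\theta Q_{uv})$. The density bound gives $\Pp(|Q_{uv}|\ge1/4)\ge1/2$. Hence
\[
\E Z_{uv}=\E\Big[|Q_{uv}|\,\phi\big(\tfrac2\pi\arcsin(\theta|Q_{uv}|)\big)\Big]
\ge\tfrac18\,\phi\big(\theta/(2\pi)\big)\ge c_2\gamma
\]
for an absolute constant $c_2>0$. With Step 2 and Lemma~\ref{lem:trim}(b), this gives
\begin{equation}\label{eq:target}
\E\Theta(Z)-\E_\Gamma\Theta\ge n^{3/2}\gamma\big(c_2-49\sqrt{3/L}\big).
\end{equation}

The constants $C$ in \eqref{eq:local} and $c_2$ in \eqref{eq:target} do not depend on $L$ or $A$. Choose $L$ and $A$ to be large absolute constants. Then the mean of \eqref{eq:gap} is at least $c_2n^{3/2}\gamma/(4L)\ge c_0n\sqrt{nk/N}$.
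\end{proof}

\subsection{From the Game to Every Protocol}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $k$ be the largest odd integer with $2^k\le q$, so that $k\asymp\log q$. Put $h=\lfloor(\lambda+1)/2\rfloor\asymp\lambda$. We use the service of Section~\ref{sec:example}, with $S$ from Proposition~\ref{prop:bell}. The parameters $n,N,R$ are chosen below and will satisfy
\[
nk\le N,\qquad RN\ge1/\varepsilon,\qquad\text{and}\qquad 2h\le N\ \text{ if }R=1 .
\]
By Lemma~\ref{lem:commute}, the order sensitivity is at most $\varepsilon$. Route odd times to one replica and even times to the other. Fix any protocol and log, with error rate $\eta$ and waiting rate at most $\alpha$.

Divide time into blocks of length $2h\le\lambda+1$. Within a block, the outputs of a replica depend only on the seed, the requests before the block, and its own $h$ requests. For a given block and shard, define three events.
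\begin{itemize}
\item $E_0$: the shard's counter lies in $[N,2N)$ when the block starts.
\item $E_1$: the first replica has at most $N/2$ requests to the shard in this block, and they include at least $n$ distinct rows.
\item $E_2$: the same holds for the second replica, with columns.
\end{itemize}
The counter is a function of the earlier requests, so these events are independent. Write $\beta=\Pp(E_1)=\Pp(E_2)$ and $E=E_0\cap E_1\cap E_2$.

Condition on $E$. Let $\bi$ be the first $n$ distinct rows requested from this shard at the first replica, and define $\bj$ similarly from the columns at the second. These tuples are independent and uniform. Every request to the shard in this block is active, and no erasure occurs. The log's answers at the first occurrences of these rows and columns therefore have the target law.

The protocol's answers at those times, with $\bot$ replaced by the all-ones vector, are local. Indeed, conditioning on $E$ leaves three objects independent: the seed together with the earlier requests, the first replica's requests, and the second replica's requests. The randomness in a replica's requests beyond its tuple acts as private coins.

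Proposition~\ref{prop:bell} shows that, given $E$, the expected number of errors and waits at this shard in this block is at least $c_0n\sqrt{nk/N}$. The waits of the first replica are independent of $E_2$, and those of the second are independent of $E_1$. So the expected number of waits counted on $E$ is at most $\beta$ times the unconditional expected number. Summing over shards gives
\[
\E[\text{errors in the block}]+\beta\,\E[\text{waits in the block}]
\ \ge\ c_0\,n\sqrt{nk/N}\;R\beta^2\,\Pp(E_0).
\]
If $R\ge2$, a shard's counter at the starts of blocks is an irreducible random walk on $\mathbb Z_{4N}$. The long-run average of $\Pp(E_0)$ is then $1/4$. If $R=1$, the counter advances by $2h\le N$ per block, and this average is at least $1/8$. Therefore
\begin{equation}\label{eq:blocks}
\eta+\beta\alpha\ \ge\ \frac{c_0}{16}\cdot\frac{R\beta^2n}h\sqrt{\frac{nk}N}.
\end{equation}

\emph{One shard.}
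Take $R=1$, $n=\lceil h/8\rceil$, and $N=\max\{\lceil1/\varepsilon\rceil,2hk\}$. Each of the first replica's $h$ requests is a new row with conditional probability at least $(M-h)/(2M)\ge1/4$. The number of distinct rows is thus at most $h$ and has mean at least $h/4$, so $\beta\ge1/8$. By \eqref{eq:blocks},
\[
\eta+\alpha\ge c\sqrt{hk/N}\ge c_1\sqrt\chi
\]
for an absolute constant $c_1>0$. This proves the lower bound when $\alpha\le c_1\sqrt\chi/2$.

\emph{Many shards.}
Put $\alpha_0=c_0/256$ and suppose that $c_1\sqrt\chi/2<\alpha\le\alpha_0$. Take
\[
n=1,\qquad
N=\Big\lfloor k\Big(\frac{c_0}{128\alpha}\Big)^2\Big\rfloor\ge4k,\qquad
R=\max\Big\{2h,\Big\lceil\frac1{N\varepsilon}\Big\rceil\Big\}.
\]
The event $E_1$ holds if exactly one of the $h$ requests goes to the shard and that request is a row. Hence
\[
\beta\ge\frac h{2R}\Big(1-\frac1R\Big)^{h-1}\ge\frac h{4R}.
\]
The right side of \eqref{eq:blocks} is then at least $\frac{c_0}{64}\beta\sqrt{k/N}\ge2\beta\alpha$. It follows that $\eta\ge h\alpha/(4R)$.

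If $R=2h$, this gives $\eta\ge\alpha/8\ge c\chi/\alpha$. Otherwise $R\le2/(N\varepsilon)$, and $\eta\ge h\alpha N\varepsilon/8\ge c\chi/\alpha$. Both cases give the lower bound in \eqref{eq:main}.
\end{proof}

\begin{remark}[Worst-case commutators]
The one-shard service satisfies $\kappa(s,a,b)\le\varepsilon$ for every state and every pair of requests. The square-root law therefore remains sharp if order sensitivity is defined by a maximum instead of an average.
\end{remark}

\section{Discussion and Limitations}

Theorem~\ref{thm:main} describes the worst service with given parameters, and a particular service may be easier. The constants in the lower bound, including $\alpha_0$, are not optimized. Protocols are not charged for computation or bandwidth. Theorem~\ref{thm:uniform} locates the threshold for accuracy at every time, but its two rates do not match below that threshold, and we leave the exact rate open.

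\section{Conclusion}

For randomized services, latency and noncommutativity affect the optimal long-run loss only through their product. Answering from a stale state and waiting at random is optimal up to constants, and a Bell inequality rules out any better use of shared randomness.

\paragraph{Keywords.} CAP theorem; latency; noncommutativity; speculative execution; Bregman divergence; Bell inequality.

\appendix
\section{Accuracy at Every Time: Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

\subsection{Upper Bound by Looking Ahead}

\textbf{Construction.}
The protocol answers from a second state that has already served a random number of fictitious requests. Let $\bar K$ be the transition kernel of the state under a request drawn from $\mu$. Use the seed to draw $J$ uniformly from $\{0,\dots,J_0-1\}$ and then $\tilde s_1\sim\bar K^J(s_1)$. Put $\tilde s_t=\tilde s_1$ for $t\le1$.

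Let $\mathcal L_t$ be generated by $J$, $(a_u,y_u)_{u<t}$, and $(s_u)_{u\le t}$. We maintain the invariant
\begin{equation}\label{eq:invariant}
\mathrm{Law}(\tilde s_t\mid\mathcal L_t)=\bar K^J(s_t).
\end{equation}
At time $t$, output $\hat y_t\sim m(\tilde s_{t-\lambda},a_t)$. Next draw $(y',s')\sim K_{a_t}(\tilde s_t)$, with $y'$ maximally coupled to $\hat y_t$. Given $\mathcal L_t$ and $a_t$, the pair $(y',s')$ has the law obtained by serving $J$ random requests from $s_t$ and then $a_t$.

The opposite order produces a triple
\[
(y_t,s_{t+1})\sim K_{a_t}(s_t),\qquad \tilde s_{t+1}\sim\bar K^J(s_{t+1}).
\]
Couple the two laws so that $(y',s')=(y_t,\tilde s_{t+1})$ with maximal probability, and draw the triple from this coupling given $(y',s')$. Then $(y_t)$ is a log and \eqref{eq:invariant} persists. Also, $\tilde s_t$ depends only on the seed and on requests before $t$, so the protocol obeys the latency.

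\medskip\noindent\textbf{Error bound.}
Call step $t$ \emph{bad} if $(y',s')\ne(y_t,\tilde s_{t+1})$. The two orders differ by $J$ adjacent exchanges. In each exchange, both requests are independent of each other and of the preceding state. A step is therefore bad with probability at most $J_0\varepsilon$.

Fix $t$ and let $u=\max\{1,t-\lambda\}$. By \eqref{eq:invariant}, given $J$, the state $\tilde s_u$ has the serial law at time $u+J$. Start a chain at $\tilde s_u$ that follows the states $s'$ up to and including the first bad step, and then moves independently according to $\bar K$. This chain has kernel $\bar K$, and it equals $\tilde s_t$ at time $t$ unless a step in $[u,t)$ is bad.

Apply Lemma~\ref{lem:stale} with $d=t-u$ and $I=[t,t+J_0)$, and Lemma~\ref{lem:wait} with $\alpha=0$. This gives
\[
\Pp(\hat y_t\ne y_t)\le(\lambda+1)J_0\varepsilon+\sqrt{2e\lambda\log(eq)\,(2\varepsilon+1/J_0)} .
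\]
We may assume that $z=(\lambda^2\varepsilon\log(eq))^{1/3}\le1$. The choice $J_0=\lceil z/(\lambda\varepsilon)\rceil$ makes the right side at most $Cz$.\qed

\subsection{Lower Bound from a Hidden Coset}

If $\lambda$ is bounded by an absolute constant, or if $\lambda^3\varepsilon\le1$, the claim follows from Theorem~\ref{thm:main} and $\Uni\ge\Err(\lambda,\varepsilon,q,0)$. Assume that neither holds. Put
\[
h=\lfloor(\lambda+1)/2\rfloor,\qquad M=\lfloor h/80\rfloor,\qquad
\ell=\lfloor M/20\rfloor,\qquad \varepsilon'=\min\{\varepsilon,\ell^{-2}\}.
\]

\medskip\noindent\textbf{Codes.}
Choose uniformly random subspaces $V_1\subset V_2\subset\mathbb F_2^M$ of dimensions $\lceil M/3\rceil$ and $\lfloor2M/3\rfloor$. A nonzero vector lies in $V_2$ with probability at most $2^{-M/3}$, and the same holds for $V_1^\perp$. At most $2^{0.29M}$ vectors have weight at most $M/20$. We can therefore fix a pair in which $V_2$ and $V_1^\perp$ both have minimum distance greater than $M/20$.

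There are at least $2^{M/4}$ cosets of $V_1$ in $V_2$. By the bound on the dual distance, any $\ell$ coordinates of a uniform word from any coset are independent fair bits.

\medskip\noindent\textbf{Construction.}
A request is a uniform pair consisting of a coordinate and a \emph{tag} in $V_2/V_1$. The state holds the step number $t$, a coset that is initially $V_1$, and a table of fewer than $t$ coordinate values consistent with that coset. At step $t$, the service adds the tag to the coset with probability $(\ell-t)_+\varepsilon'$. It then returns and stores the requested coordinate of a uniform word from the coset, conditioned on the table.

Consider exchanging steps $t$ and $t+1$. If $t<\ell$, the table never exceeds $\ell$ entries during these steps, so the answers do not depend on the coset. Additions commute, and the two addition probabilities differ by $\varepsilon'$. If $t\ge\ell$, there are no additions and the steps commute exactly. The order sensitivity is therefore at most $\varepsilon$.

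\medskip\noindent\textbf{Error bound.}
Route the first $2h$ requests alternately to two replicas. Enlarge the probability space so that the log comes with the service's internal variables. All its answers are coordinates of one word from the final coset. The addition probabilities sum to $\sigma=\varepsilon'\ell(\ell-1)/2\le1/2$. With probability at least $\sigma/2$, exactly one addition occurs. The final coset is then the tag of one of the first $\ell$ requests.

For each replica, form a word from its first answer to each coordinate, filling unseen coordinates with zero. Decode it to a nearest word of $V_2$ and take the coset. A replica misses more than $M/80$ coordinates with probability at most $2^Me^{-h/80}\le(2/e)^M$. Otherwise, if it makes at most $M/80$ errors, it recovers the final coset.

A replica's decoded coset is independent of the tags sent to the other replica. Hence the probability that some replica decodes a tag that the other received during the first $\ell$ steps is at most $\ell2^{-M/4}$. It follows that, with probability at least $\sigma/2-Ce^{-c\lambda}$, some replica makes more than $M/80$ errors.

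Finally, $\sigma\ge c\min\{1,\lambda^2\varepsilon\}\ge c/\lambda$, so the exponential term is negligible for large $\lambda$. Averaging over the first $2h$ times gives $\sup_t\Pp(\hat y_t\ne y_t)\ge c\min\{1,\lambda^2\varepsilon\}$.\qed

\end{document}
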